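# The Minimax Rate of Loss Gap Parity in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model has *loss gap parity* when all clients are about equally far from the best loss they could reach alone. Erraji, Perrot and Bellet (2026) encourage this property by penalizing the variance of the gaps with a weight $\lambda$. Their algorithm, EAGLE, converges when stochastic gradients are bounded and the gaps differ by at most $\Gamma$. We remove the bounded gradient assumption and determine the minimax rate of this problem up to a universal constant, for all values of all parameters. Our algorithm, KESTREL, has the per-round budget of EAGLE and improves the communication term from $T^{-2/3}$ to $T^{-1}$ in $T$ rounds. A matching lower bound holds for every randomized algorithm. At high accuracy, fairness multiplies the optimal number of rounds by $\Theta(1+\lambda\Gamma)$ and the noise-dominated number of samples by $\Theta((1+\lambda\Gamma)^3)$. At moderate accuracy, it is optimal to train without the penalty first and to equalize the gaps afterwards. Between these regimes, the minimax error can stay on an arbitrarily long plateau.

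## 1 INTRODUCTION

In federated learning, several clients train one model while keeping their data local (McMahan et al., 2017). When their data differ, a model with a small average loss may serve some of them poorly. Equalizing the losses is an imperfect remedy, because some clients have harder tasks than others. Loss gap parity instead compares each client with its own best achievable loss.

Erraji et al. (2026) turn this criterion into a regularized objective and optimize it with EAGLE, a reweighted form of federated averaging. Their main theorem bounds the expected squared gradient norm. It requires a uniform bound $B$ on the stochastic gradients, and its constants grow as $B^6$. Even with exact gradients and the best step size, it needs order $\epsilon^{-3}$ rounds to guarantee gradient norm $\epsilon$. It leaves open which of these costs are inherent to fairness.

We answer this question with matching upper and lower bounds. The upper bound rests on two facts. First, a uniform bound on the differences between loss gaps also controls the differences between gradients, which makes $B$ unnecessary. Second, the penalty has large curvature but a bounded range, so at moderate accuracy it is cheaper to handle it once, at the end of training. The lower bound shows that this shortcut stops working at a precise accuracy. It uses an instance in which the same bounded penalty has to be optimized many times in succession.

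**Related work.** Loss gap parity was proposed by Chu et al. (2023). Variance penalties on client losses are also studied by Malekmohammadi and Yu (2024) and in FAIRVAR (2025). The objective is compositional, and the general method of Khanduri et al. (2023) for such objectives uses $O(\epsilon^{-3})$ rounds. Minibatch SGD gives $O(\epsilon^{-2})$ rounds for any smooth objective (Ghadimi and Lan, 2013). With the smoothness constant of Erraji et al., however, that bound still depends on $B$. Even with our sharper constant, it can exceed the minimax rate by an arbitrarily large factor.

For identical clients, Woodworth (2021, Section 5.1.3) identified the better of minibatch and single-machine SGD as optimal; see Woodworth et al. (2021) for the convex case. This is our case $\Gamma=0$, which we rederive in the form we need. Patel et al. (2022) and Tovmasyan et al. (2026) give non-convex lower bounds for the average loss under similarity conditions on derivatives. We know of no earlier lower bound that captures the effect of $\lambda$ or $\Gamma$.

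Our lower bound borrows zero-chains, random rotations and radial confinement from Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). Splitting a chain between two groups of clients is due to Arjevani and Shamir (2015). Random sparsification is used to slow down a chain by Huang et al. (2022), and chains of blocks of coordinates appear in Kornowski (2026). The new ingredient is a chain on two scales whose highly curved part stays uniformly bounded.

## 2 FAIR FEDERATED LEARNING: FROM LOSS GAP PARITY TO ITS MINIMAX RATE

There are $K\ge2$ clients with losses $L_k:\mathbb R^d\to\mathbb R$, whose average is $L$. The loss gap of client $k$ is $r_k:=L_k-L_k^*$, where $L_k^*:=\inf L_k$ is finite. For $\lambda\ge0$, the objective of Erraji et al. (2026) is

$$F:=L+h,\qquad h:=\frac{\lambda}{K(K-1)}\sum_{k}\sum_{k'\ne k}(r_k-r_{k'})^2. \tag{1}$$

The penalty $h$ is $2\lambda$ times the sample variance of the gaps. Differentiating gives

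$$\nabla F=\frac1K\sum_k w_k\nabla L_k,\qquad w_k:=1+\frac{4\lambda}{K-1}\sum_{k'\ne k}(r_k-r_{k'}). \tag{2}$$

As in the analysis of EAGLE, updates are unconstrained, gaps are evaluated exactly, and gradients are noisy.

**Definition 1 ($T$-round algorithm).** In each of $T\ge1$ rounds, every client makes $I\ge1$ queries. A query $\theta$ by client $k$ returns $r_k(\theta)$ and a stochastic gradient $\nabla L_k(\theta;\zeta)$, with a fresh independent $\zeta$. Each query is a measurable function of a shared random seed, all answers from earlier rounds, and the same client's earlier answers in the current round. The output $\hat\theta$ is a measurable function of the seed and all answers. The algorithm knows $d$, the values $L_k^*$, and all problem parameters.

This class contains EAGLE. It places no limit on message size or on computation at the server.

**Definition 2 (Minimax error).** The minimax error $\mathcal E^*$ is the infimum, over $T$-round algorithms, of the supremum of $\mathbb E\|\nabla F(\hat\theta)\|^2$ over all dimensions and all instances satisfying Assumptions 1 below.

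## 3 KESTREL: AN OPTIMAL ALGORITHM FOR LOSS GAP PARITY

The problem has four further parameters: the smoothness $\beta>0$, the initial suboptimality $\Delta>0$, the noise level $\sigma\ge0$, and the heterogeneity $\Gamma\ge0$. Set

$$W:=1+8\lambda\Gamma,\qquad H:=W\Gamma,\qquad S(x,v,n):=\min\Big\{x,\ \frac xn+\sqrt{\frac{xv}{n}}\Big\}.$$

Here $W$ bounds the weights $|w_k|$, $H$ bounds the penalty, and $S$ is the rate of $n$ steps of SGD. Define

$$\mathcal R(D):=S\Big(W\beta D,\frac{W^2\sigma^2}{KI},T\Big),\qquad \mathcal R_0:=\min\Big\{S\Big(\beta\Delta,\frac{\sigma^2}{KI},T\Big),\ S(\beta\Delta,\sigma^2,IT)\Big\},$$

and

$$\mathcal M:=\min\big\{\mathcal R(\Delta),\ \ \mathcal R_0+\beta H+\mathcal R(H)\big\}. \tag{3}$$

KESTREL has one mode for each term of this minimum. Both use the routine $\mathrm{SGD}(\Phi,\theta_0;\ell,D,v,n)$. It takes $n$ stochastic gradient steps on $\Phi$ from $\theta_0$, with step size

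$$\eta=\min\Big\{\frac1\ell,\ \sqrt{\frac{D}{\ell v(n+1)}}\Big\},$$

and returns a uniformly random iterate among $\theta_0,\dots,\theta_n$. If $v=0$ it uses $\eta=1/\ell$, and if $D=0$ it returns $\theta_0$.

A step that involves all clients takes one round. Each client sends $r_k(\theta)$ and the mean $\bar g_k$ of $I$ stochastic gradients at the current model $\theta$. The server estimates $\nabla F$, $\nabla L$ or $\nabla h$ by averaging $w_k\bar g_k$, $\bar g_k$ or $(w_k-1)\bar g_k$, respectively.

> **Algorithm 1: KESTREL.** Let $v:=W^2\sigma^2/(KI)$.
>
> *Direct mode, used if $\mathcal M=\mathcal R(\Delta)$.* Return $\mathrm{SGD}(F,0;W\beta,\Delta,v,T)$.
>
> *Anchored mode, used otherwise.*
> 1. If the first term attains the minimum in $\mathcal R_0$, set $\bar\theta\gets\mathrm{SGD}(L,0;\beta,3\Delta,\sigma^2/(KI),\lceil T/2\rceil)$. Otherwise client 1 alone computes $\bar\theta\gets\mathrm{SGD}(L_1,0;\beta,3\Delta,\sigma^2,I\lceil T/2\rceil)$.
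> 2. Return $\mathrm{SGD}\big(h+\frac\beta2\|\cdot-\bar\theta\|^2,\ \bar\theta;\ W\beta,H,v,\lfloor T/2\rfloor\big)$.

As with EAGLE, in each round a client evaluates at most one gap and $I$ stochastic gradients, and sends at most one scalar and one vector.

### 3.1 Theoretical Analysis

We first bound the error of KESTREL, then show that no algorithm improves on it by more than a constant factor. The proofs are in Appendix A.

**Assumptions 1.** For all $k,k'$ and all $\theta\in\mathbb R^d$:

- (Smoothness) $L_k$ is twice differentiable and $\beta$-smooth.
- (Noise) $\mathbb E\nabla L_k(\theta;\zeta)=\nabla L_k(\theta)$ and $\mathbb E\|\nabla L_k(\theta;\zeta)-\nabla L_k(\theta)\|^2\le\sigma^2$.
- (Heterogeneity) $|r_k(\theta)-r_{k'}(\theta)|\le\Gamma$.
- (Initialization) $F(0)-\inf F\le\Delta$.

These are the conditions of Erraji et al. (2026, Theorem 1) on $\mathbb R^d$, with the gradient bound removed.

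**Theorem 1 (Convergence without bounded gradients).** *Under Assumptions 1, the output of KESTREL satisfies*

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\mathcal M\le C\left(\frac{W\beta\Delta}{T}+\sqrt{\frac{W^3\beta\Delta\sigma^2}{KIT}}\right)$$

*for a universal constant $C$.*

For comparison, the guarantee for EAGLE is $2\Delta/(\eta TI)+\eta^2I^2\xi_1+\eta\sigma^2\xi_2/K$. Writing $\ell_B:=W\beta+\lambda B^2$, its constants satisfy $\xi_1\asymp W^2B^2\ell_B^2$ and $\xi_2\asymp W^2\ell_B$. For every $\eta$, that guarantee is therefore at least a constant times

$$\Big(\frac{WB\ell_B\Delta}{T}\Big)^{2/3}+\sqrt{\frac{W^2\ell_B\Delta\sigma^2}{KIT}}. \tag{4}$$

The first term is at least $\min\{W^2B^2,W\beta\Delta/T\}$, and bounded gradients give $\|\nabla F\|^2\le W^2B^2$ everywhere. So the guarantee for KESTREL is never worse than (4), up to a constant. It improves the exponent of $T$ in the first term and removes $B$ from both.

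**Theorem 2 (Matching lower bound).** *There is a universal $c>0$ such that $\mathcal E^*\ge c\mathcal M$ for all parameter values. Hence $\mathcal E^*\asymp\mathcal M$. The lower bound still holds if one also assumes $\|\nabla L_k(\theta;\zeta)\|\le B$, for any $B\ge\sigma+\sqrt{W\beta\Delta}$.*

Suppose that $\Gamma>0$ and that $\epsilon^2$ is below a small constant times $\beta\min\{H,\Delta\}$. The two theorems show that the number of rounds needed to reach error $\epsilon^2$ is

$$\Theta\left(\frac{(1+\lambda\Gamma)\beta\Delta}{\epsilon^2}+\frac{(1+\lambda\Gamma)^3\beta\Delta\sigma^2}{KI\epsilon^4}\right).$$

For $\lambda>0$, the minimax error diverges as $\Gamma\to\infty$. Thus the heterogeneity assumption, unlike the gradient bound, cannot simply be deleted.

To see the plateau, take $\sigma=0$ and $I\ge\Delta/H\ge1$. Then (3) gives

$$\mathcal E^*\asymp\begin{cases}W\beta H/T,& T\le W,\\ \beta H,& W\le T\le\Delta/\Gamma,\\ W\beta\Delta/T,& T\ge\Delta/\Gamma.\end{cases}$$

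In the first range, the anchored mode improves on the direct bound by the factor $\Delta/H$. In the second, more rounds reduce the worst-case error by at most a constant factor, whatever the algorithm.

### 3.2 Practical Considerations

**Estimated optimal losses.** The proof of Theorem 1 never uses that $L_k^*$ is the infimum of $L_k$. It applies to any fixed estimates of these values, with $F$, $\Gamma$ and $\Delta$ defined from the estimates.

**Utility.** By Lemma 1 below, the output also satisfies $\mathbb E\|\nabla L(\hat\theta)\|^2\le2C\mathcal M+32\lambda^2\Gamma^3\beta$. This is a counterpart of Theorem 2 of Erraji et al. (2026), whose non-vanishing term is $32\lambda^2\Gamma^2B^2$.

## 4 DISCUSSION AND CONCLUSION

We have determined the minimax rate for finding stationary points of the loss gap parity objective, with no logarithmic gap and no restriction on the parameters. The squared accuracy $\beta\Gamma(1+\lambda\Gamma)$ separates two regimes. Above it, fairness can be handled after ordinary training. Below it, the curvature of the penalty must be paid for throughout training.

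The result has limitations. KESTREL needs the problem parameters and full participation, and we have not evaluated it experimentally. Theorem 1 concerns KESTREL and says nothing new about the iterates of EAGLE. The lower bound uses a dimension that grows with the query budget. Finally, we do not determine the minimax rate under an additional gradient bound $B<\sigma+\sqrt{W\beta\Delta}$.

# Supplementary Material

## A DETAILED THEORETICAL RESULTS AND PROOFS

Lemmas 1 and 2 serve the upper bound, and Lemmas 3 to 7 the lower bound. The two theorems are restated and proved at the end. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

| Notation | Description |
|---|---|
| $W,\ H$ | $1+8\lambda\Gamma$ and $W\Gamma$ |
| $J,\ m,\ N=Jm$ | Numbers of stages, of blocks per stage, and of blocks in the hard instance |
| $q$ | Width of each block other than the last of a stage |
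| $\omega_*$ | The constant $1/500$ |

The first lemma is an application of Landau's classical inequality between a function and its first two derivatives.

**Lemma 1 (Regularity of the penalty).** *Under Assumptions 1,*

$$\|\nabla L_k-\nabla L_{k'}\|^2\le4\beta\Gamma,\qquad 0\le h\le\lambda\Gamma^2,\qquad \|\nabla h\|^2\le16\lambda^2\Gamma^3\beta,\qquad\|\nabla^2h\|\le8\lambda\Gamma\beta.$$

*In particular, $F$ is $W\beta$-smooth.*

*Proof.* The function $\delta=r_k-r_{k'}$ is $2\beta$-smooth, so

$$\Gamma\ge\delta\Big(\theta+\frac{\nabla\delta(\theta)}{2\beta}\Big)\ge\delta(\theta)+\frac{\|\nabla\delta(\theta)\|^2}{4\beta}.$$

The same holds for $-\delta$, hence $\|\nabla\delta\|^2\le4\beta(\Gamma-|\delta|)$. It follows that $\|\nabla(\delta^2)\|\le4\Gamma\sqrt{\beta\Gamma}$ and

$$\|\nabla^2(\delta^2)\|\le4\beta|\delta|+2\|\nabla\delta\|^2\le8\beta\Gamma.$$

Finally, $h$ is $\lambda$ times an average of such functions $\delta^2$. ∎

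The next lemma is the analysis of Ghadimi and Lan (2013), with a bound on the function value added.

**Lemma 2 (SGD).** *Let $\Phi$ be $\ell$-smooth with $\Phi(\theta_0)-\inf\Phi\le D$. If the gradient estimates are unbiased with variance at most $v$, the output $\hat\theta$ of $\mathrm{SGD}(\Phi,\theta_0;\ell,D,v,n)$ satisfies*

$$\mathbb E\Phi(\hat\theta)\le\Phi(\theta_0)+D/2,\qquad\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le3S(\ell D,v,n+1).$$

*Proof.* The case $D=0$ is immediate. Otherwise, add one virtual step. Since $\eta\le1/\ell$, for $0\le t\le n$ we have

$$\mathbb E\Phi(\theta_{t+1})\le\mathbb E\Phi(\theta_t)-\tfrac\eta2\mathbb E\|\nabla\Phi(\theta_t)\|^2+\tfrac12\ell\eta^2v.$$

The last terms sum to at most $D/2$, which proves the first claim. Telescoping gives

$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\frac{3D}{\eta(n+1)}\le\frac{3\ell D}{n+1}+3\sqrt{\frac{\ell Dv}{n+1}}.$$

The first claim and $\|\nabla\Phi\|^2\le2\ell(\Phi-\inf\Phi)$ also give the bound $3\ell D$. ∎

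**A chain on two scales.** Fix an even $C^\infty$ function $\vartheta$ that equals $0$ on $[-\frac12,\frac12]$ and $\pi/2$ outside $(-1,1)$, with $|\vartheta'|\le4$. For $s\ge1$, put

$$a:=\sin^2\vartheta,\qquad b_s(t):=\int_0^ta(2u)\big(1-a(u/(2s))\big)\,du.$$

Then $0\le b_s'\le1$, $|b_s|\le2s$ and $|b_s''|\le10$. Moreover, $b_s'(t)=0$ for $|t|\le\frac14$, and $b_s'(t)=1$ for $\frac12\le|t|\le s$. In particular, $|a'|\le4b_1'$.

For a scalar function $\phi$ and a block $v\in\mathbb R^p$, write

$$\phi[v]:=\frac1p\sum_{s=1}^p\phi(\sqrt p\,v_s).$$

Its partial derivatives are $\phi'(\sqrt p\,v_s)/\sqrt p$, and its Hessian has norm at most $\sup|\phi''|$. Define the gate $\gamma(v):=a(2a[v])$. It equals $0$ when $a[v]\le\frac14$ and $1$ when $a[v]\ge\frac12$, and it satisfies $|\partial_s\gamma(v)|\le32\,\partial_sb_1[v]$.

Fix integers $J,q\ge1$ and an even $m\ge2$. The variable $x\in\mathbb R^{d_0}$ consists of $J$ stages. Stage $j$ has blocks $x_{j,1},\dots,x_{j,m-1}\in\mathbb R^q$ and a last block $y_j:=x_{j,m}\in\mathbb R$. Set

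$$\psi_{j,1}:=\arctan[x_{j,1}],\qquad\psi_{j,i}:=\gamma(x_{j,i-1})\arctan[x_{j,i}]+64\,b_1[x_{j,i-1}]\quad(2\le i\le m),$$

$$c_j^1:=\sum_{i\text{ odd}}\psi_{j,i},\qquad c_j^2:=\sum_{i\text{ even}}\psi_{j,i}+b_m(y_j).$$

Since $|\arctan|<2$, all partial derivatives of every $\psi_{j,i}$ are nonnegative.

Let $A_j:=a(y_j/m)$ for $j<J$, let $A_J:=0$, and let $G_j:=(1-A_j)\prod_{i<j}A_i$. The $G_j$ are nonnegative and sum to one. Define

$$g_0:=1200\,m\sum_{j<J}b_1(y_j/m),\qquad g_\alpha:=\sum_{j=1}^JG_jc_j^\alpha\quad(\alpha=1,2).$$

The weights $G_j$ switch off completed stages, which keeps $g_1$ and $g_2$ bounded independently of $J$. The slowly varying function $g_0$ prevents these switches from creating stationary points.

Number the $N=Jm$ blocks consecutively, and let $p_i$ be the width of block $i$. A coordinate is *active* if $|x_s|>1/(4\sqrt q)$. A block is *open* if more than a quarter of its coordinates are active. The *level* $\operatorname{lev}(x)$ is the index of the last open block, or $0$ if there is none.

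**Lemma 3 (Properties of the chain).**

1. *The functions $g_0,g_1,g_2$ vanish at $0$. Also $|g_0|\le2400N$ and $|g_1|,|g_2|\le70m$.*
2. *Their partial derivatives in block $i$ are bounded by $C/\sqrt{p_i}$, so their gradients have norm at most $C\sqrt N$. The functions $g_1,g_2$ are $C$-smooth, and $g_0$ is $(C/m)$-smooth.*
3. *Let $s$ be an inactive coordinate of block $i$. Then $\partial_sg_0(x)=0$. For $\alpha\in\{1,2\}$, $\partial_sg_\alpha(x)\neq0$ implies $i\equiv\alpha\pmod2$ and $\operatorname{lev}(x)\ge i-1$.*
4. *Let $\operatorname{lev}(x)<N$ and $\omega_1,\omega_2\in[\omega_*,1]$. There is a unit vector $e$ with $|\langle e,x\rangle|\le m$ and*
$$\langle e,\nabla g_0(x)+\omega_1\nabla g_1(x)+\omega_2\nabla g_2(x)\rangle\ge\omega_*/3.$$

*Proof.* (1) This follows from $|\psi_{j,i}|\le130$ and $|b_s|\le2s$.

(2) The function $g_\alpha$ is affine in each $A_j$ and is bounded by $70m$ for all $A_j\in[0,1]$. Its derivative with respect to $A_j$ is thus at most $140m$ in absolute value. Therefore

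$$\nabla g_\alpha=\sum_jG_j\nabla c_j^\alpha+E^\alpha,\qquad|E^\alpha_{y_j}|\le560\,b_1'(y_j/m), \tag{5}$$

where $E^\alpha$ is supported on $y_1,\dots,y_{J-1}$. Each block occurs in at most two terms $\psi_{j,i}$, so the bound on partial derivatives follows. The claims about $g_0$ are immediate.

The terms $\psi_{j,i}$ of one parity involve disjoint blocks. Hence $\|\nabla c_j^\alpha\|\le C\sqrt m$ and $\|\nabla^2c_j^\alpha\|\le C$. To control the $G_j$, put $\vartheta_i:=\vartheta(y_i/m)$ and consider the unit vector

$$\Psi:=\bigotimes_{i<J}(\cos\vartheta_i,\sin\vartheta_i).$$

The $G_j$ are sums of squared entries of $\Psi$ over disjoint index sets. The vectors $\Psi$, $\partial_{\vartheta_i}\Psi$ and $\partial_{\vartheta_i}\partial_{\vartheta_{i'}}\Psi$ for $i<i'$ are orthonormal, and $\partial^2_{\vartheta_i}\Psi=-\Psi$. Using dots for derivatives along a line of unit speed, we get

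$$\|\dot\Psi\|^2=\sum_i\dot\vartheta_i^2\le\frac C{m^2},\qquad\|\ddot\Psi\|^2\le3\Big(\sum_i\dot\vartheta_i^2\Big)^2+\sum_i\ddot\vartheta_i^2\le\frac C{m^4}.$$

By Cauchy–Schwarz, $\sum_j|\dot G_j|\le2\|\dot\Psi\|\le C/m$ and $\sum_j|\ddot G_j|\le2\|\dot\Psi\|^2+2\|\ddot\Psi\|\le C/m^2$. Thus

$$|\ddot g_\alpha|=\Big|\sum_j\big(\ddot G_jc_j^\alpha+2\dot G_j\dot c_j^\alpha+G_j\ddot c_j^\alpha\big)\Big|\le\frac Cm+\frac C{\sqrt m}+C.$$

(3) At an inactive coordinate, the factors $a'$, $b_1'$ and $b_m'$ vanish, so only the derivative of the arctangent remains. This term belongs to $g_\alpha$ with $\alpha\equiv i$, because $m$ is even. Unless $i=1$, it is multiplied by the gate of block $i-1$, or by $A_{j-1}$ if block $i$ starts stage $j$. Either factor is nonzero only if block $i-1$ is open.

(4) Let $V$ be the combination of gradients in the statement. By (5), coordinatewise,

$$V\ge\tfrac1{15}\nabla g_0+\omega_*\sum_jG_j\nabla(c_j^1+c_j^2),$$

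and every term on the right is nonnegative. Since $\operatorname{lev}(x)<N$, we have $|y_J|\le\frac14$. Let $j$ be the first stage with $|y_j|<m$. There are three cases.

- If $|y_j|\ge m/2$, then $j<J$ and $V_{y_j}\ge80$. Take $e$ along $y_j$.
- If $\frac12\le|y_j|<m/2$, then $G_j=1$ and $b_m'(y_j)=1$, so $V_{y_j}\ge\omega_*$. Take the same $e$.
- If $|y_j|<\frac12$, then $G_j=1$ and there is a first $i$ with $a[x_{j,i}]<\frac12$. Either $i=1$ or $\gamma(x_{j,i-1})=1$. More than half of the $p$ coordinates of $x_{j,i}$ satisfy $\sqrt p\,|x_s|<1$, and each of these has $V_s\ge\omega_*/(2\sqrt p)$. Their normalized indicator $e$ satisfies $|\langle e,x\rangle|\le1$ and $\langle e,V\rangle\ge\omega_*/(2\sqrt2)$. ∎

We now hide the chain in a larger space. Let $U\in\mathbb R^{d\times d_0}$ have orthonormal columns $u_s$. For $R\ge1$, let $P(\theta):=(1-a(\|\theta\|/(2R)))\theta$ and $x(\theta):=U^\top P(\theta)$. The level of $\theta$ means the level of $x(\theta)$. Define

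$$f_0(\theta):=g_0(x(\theta))+C_1\sqrt N\Big(\sqrt{R^2+\|\theta\|^2}-R\Big),\qquad f_\alpha(\theta):=g_\alpha(x(\theta))\quad(\alpha=1,2).$$

**Lemma 4 (Embedding).** *Suppose that $J=1$ or $m\ge W$. For a universal $C_1$, and for $R$ large enough in terms of $N$ and $W$, the following hold for all $d$ and $U$. The gradients of $f_0,f_1,f_2$ have norm at most $C\sqrt N$. The functions $f_1,f_2$ are $C$-smooth, and $f_0$ is $(C/W)$-smooth. At every $\theta$ of level less than $N$,*

$$\|\nabla f_0+\omega_1\nabla f_1+\omega_2\nabla f_2\|\ge\omega_*/4\qquad\text{for all }\omega_1,\omega_2\in[\omega_*,1].$$

*Proof.* The map $P$ is the identity on $\|\theta\|\le R$. It satisfies $\|P\|\le2R$, $\|DP\|\le C$ and $\|D^2P\|\le C/R$, independently of $d$. Composition with $x(\cdot)$ therefore multiplies the derivative bounds of Lemma 3 by $C$ and adds at most $C\sqrt N/R$ to the Hessian bounds. The radial term in $f_0$ is $C_1\sqrt N$-Lipschitz and $(C_1\sqrt N/R)$-smooth. Since $g_0=0$ when $J=1$, the derivative bounds follow for large $R$.

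If $\|\theta\|>R$, the gradient of the radial term has norm at least $C_1\sqrt{N/2}$. For large $C_1$, this exceeds the norm of all other terms together by at least $1$. If $\|\theta\|\le R$, take the inner product with $Ue$, where $e$ comes from Lemma 3(4). It is at least $\omega_*/3-C_1\sqrt N\,m/R$, which exceeds $\omega_*/4$ for large $R$. ∎

**The stochastic oracle.** At a query $\theta$, let $x=x(\theta)$ and draw $\zeta$ uniformly from $\{1,\dots,q\}$. For $\alpha=1,2$, we modify $\nabla g_\alpha(x)$ in block $\operatorname{lev}(x)+1$, provided this block exists and has width $q$. Its $\zeta$-th entry is multiplied by $q$, and its other entries are set to zero. Applying $DP(\theta)^\top U$ to the modified vector gives an unbiased estimate of $\nabla f_\alpha(\theta)$. By Lemma 3(2), its squared error is always at most

$$C\,\frac{(q-1)^2+(q-1)}q=C(q-1). \tag{6}$$

Each client *holds* one or both of the indices $\alpha\in\{1,2\}$. It receives the exact values of $f_0,f_1,f_2$, the exact gradient of $f_0$, and the gradient estimates for the indices it holds.

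The next lemma is a version of the standard random rotation argument. It is what allows exact function values in the lower bound.

**Lemma 5 (Random frames).** *Let $U$ be uniformly distributed. A randomized observer adaptively requests columns of $U$ and makes at most $n$ probes, where a probe $v$ returns $U^\top v$. Let $0<\kappa<1$ and $d>n+d_0$. With probability at least $1-nd_0/(\kappa(d-n-d_0))$, every probe satisfies $\langle u_s,v\rangle^2\le\kappa\|v\|^2$ for all columns $u_s$ not requested before it.*

*Proof.* Condition on the observer's randomness. Let $\Pi$ be the projection onto the span $\mathcal V$ of the past probes and requested columns. Given the past, the law of $U$ is invariant under the orthogonal maps that fix $\mathcal V$ pointwise. This follows by induction: the maps that fix the enlarged span preserve both the previous conditional law and the new observation.

Put $X_s:=\|\Pi u_s\|^2$, and let $X$ be the sum of the $X_s$ over unrequested columns. Initially $X=0$.

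A probe adds at most one unit direction $e\perp\mathcal V$, which is determined by the past. By invariance, $\langle u_s,e\rangle^2$ has conditional mean at most $1/(d-\dim\mathcal V)$. By Markov's inequality, with the stated probability all probes together increase $X$ by at most $\kappa$.

Now suppose that a new column $u_j$ is requested while $X<1$. The added direction is $e=(u_j-\Pi u_j)/\sqrt{1-X_j}$. For $s\ne j$, orthogonality of $u_s$ and $u_j$ gives $\langle u_s,e\rangle^2\le X_sX_j/(1-X_j)$. The new value of $X$ is therefore at most $(X-X_j)/(1-X_j)\le X$.

On the event above, $X\le\kappa$ thus holds throughout. After a probe we have $v\in\mathcal V$, so $\langle u_s,v\rangle^2\le X\|v\|^2$ for every unrequested column. ∎

Define

$$N_{\rm split}:=\min\Big\{4T,\frac{8KIT}q\Big\},\qquad N_{\rm shared}:=\min\Big\{4T+\frac{8IT}q,\frac{8KIT}q\Big\}.$$

**Lemma 6 (Limited progress).** *Suppose that each client holds one index and $N\ge N_{\rm split}$, or that each holds both and $N\ge N_{\rm shared}$. There is a dimension $d$ such that, for uniform $U$ and every $T$-round algorithm using this oracle, the output has level less than $N$ with probability at least $3/4$.*

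*Proof.* Treat the output as one more query, made after round $T$. The *ancestors* of a query are the queries of earlier rounds and the same client's earlier queries in the current round. This relation is transitive.

A query *discloses* coordinate $s$ if entry $s$ is nonzero in $\nabla g_0(x)$ or in a modified vector for an index that the client holds. Its answer can be computed by probing $P(\theta)$, drawing $\zeta$, and requesting the disclosed columns.

For each query, apply Lemma 5 to the observer who simulates its ancestors in order and then the query itself. Take $\kappa=1/(64qR^2)$ and recall that $\|P\|\le2R$. For large $d$, a union bound over the $KIT+1$ queries shows that, with probability at least $3/4$, every coordinate active at a query was disclosed by one of its ancestors. We work on this event.

*Claim: a query of level at least $i\ge1$ has more than $p_i/4$ ancestors of level exactly $i-1$, made by clients holding the index $\alpha\equiv i\pmod 2$.*

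Passing to an ancestor if necessary, assume that all ancestors of the query have level less than $i$. Let $i'\ge i$ be its level. For each active coordinate $s$ of block $i'$, choose a minimal ancestor $Q_s$ that discloses $s$. By minimality, $s$ is inactive at $Q_s$. Lemma 3(3) gives $i'-1\le\operatorname{lev}(Q_s)\le i-1$. So $i'=i$, the query $Q_s$ has level $i-1$, and its client holds the required index. A query of level $i-1$ discloses at most one coordinate of block $i$. The $Q_s$ are therefore distinct, which proves the claim.

At least half of the blocks have width $q$. By the claim, an output of level $N$ requires $KIT>\sum_ip_i/4\ge Nq/8$. This settles the case $N\ge8KIT/q$.

Next, let $l_t$ be the largest level in the first $t$ rounds, with $l_0=0$. Suppose that $l_t\ge l_{t-1}+2$, and fix a query of level $l_t$ in round $t$. For each $i$ with $l_{t-1}+2\le i\le l_t$, the ancestors given by the claim are queries of that same client in round $t$.

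If the client holds one index, all these $i$ have the same parity, so $l_t\le l_{t-1}+2$. In general, at most $4I/q$ of these blocks have width $q$, and no two of the blocks $y_j$ are adjacent. Hence $l_t\le l_{t-1}+2+8I/q$.

By the claim, the output has level at most $l_T+1$. This is less than $4T$ if each client holds one index, and less than $4T+8IT/q$ in general. ∎

It remains to realize the chain as an objective of the form (1). Fix a large universal constant $C_0\ge1$ and then a small universal constant $c_0>0$. For $\epsilon>0$, set

$$\rho:=\frac{C_0\epsilon}{W\beta},\qquad\nu:=\epsilon\rho,\qquad q:=1+\Big\lfloor\frac{W^2\sigma^2}{C_0^2\epsilon^2}\Big\rfloor. \tag{7}$$

**Lemma 7 (Hard instances).** *We have $\mathcal E^*\ge c\epsilon^2$ in each of the following situations.*

- *(a) $N\ge N_{\rm split}$, $N\nu\le c_0\Delta$, $m\nu\le c_0H$, and either $J=1$ or $m\ge W$.*
- *(b) With $W$ replaced by $1$ in (7), we have $J=1$, $N\ge N_{\rm shared}$ and $N\nu\le c_0\Delta$.*

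*The instances used have stochastic gradients bounded by $\sigma+\sqrt{W\beta\Delta}$.*

*Proof.* (a) Divide the clients into groups of sizes $K_1=\lceil K/2\rceil$ and $K_2=\lfloor K/2\rfloor$. Their proportions satisfy $\frac13\le\pi_2\le\frac12\le\pi_1\le\frac23$. All clients of group $\alpha$ have the same loss $L_{(\alpha)}$ and hold the index $\alpha$. With $\delta:=r_{(1)}-r_{(2)}$, the objective becomes

$$F=\pi_1L_{(1)}+\pi_2L_{(2)}+\frac\mu2\delta^2,\qquad\mu:=\frac{4\lambda K_1K_2}{K(K-1)}\in[\lambda,2\lambda].$$

We start from the functions

$$\bar L_1(\theta):=\nu\Big(f_0+\frac{f_1}W\Big)(\theta/\rho),\qquad\bar L_2(\theta):=\nu\Big(f_0\pm\frac{f_2}W\Big)(\theta/\rho),$$

with the plus sign if $\lambda\Gamma\le10$ and the minus sign otherwise. For large $C_0$, Lemma 4 makes them $\beta$-smooth. By (6), the noise in their gradient estimates has norm at most $C\epsilon\sqrt{q-1}/W\le\sigma$. Both functions are coercive. Their minima do not depend on $U$, since changing $U$ amounts to rotating $\theta$.

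Put $\delta_0:=(\bar L_1-\min\bar L_1)-(\bar L_2-\min\bar L_2)$. Lemma 3(1) gives $|\bar L_1-\bar L_2|\le140m\nu/W$. Hence, for small $c_0$,

$$|\delta_0|\le280\,m\nu/W\le\Gamma/200. \tag{8}$$

*Small penalty: $\lambda\Gamma\le10$.* Take $L_{(\alpha)}=\bar L_\alpha$, so that $\delta=\delta_0$. Then

$$\nabla_\theta F=\epsilon\big(\nabla f_0+\omega_1\nabla f_1+\omega_2\nabla f_2\big)(\theta/\rho),\qquad\omega_1=\frac{\pi_1+\mu\delta}W,\quad\omega_2=\pm\frac{\pi_2-\mu\delta}W. \tag{9}$$

Since $|\mu\delta|\le\frac1{10}$ and $1\le W\le81$, both $\omega_1$ and $\omega_2$ lie in $[\omega_*,1]$.

*Large penalty: $\lambda\Gamma>10$.* Here the gaps must differ by order $\Gamma$, which we arrange by giving group 1 a distant minimum. Add a scalar variable $z$, whose partial derivative is returned exactly. Let $\chi:=a(z/Z)$, with $Z$ chosen below, and set

$$L_{(1)}:=\bar L_1-\tfrac\Gamma4\chi+\mu\Gamma^2\chi(1-\chi),\qquad L_{(2)}:=\bar L_2+\tfrac\Gamma2\chi+\mu\Gamma^2\chi(1-\chi).$$

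These losses are $\beta$-smooth for large $Z$. The added terms have minima $-\Gamma/4$ and $0$, whatever $Z$ is. Therefore

$$\delta=\delta_0+\tfrac\Gamma4(1-3\chi),\qquad|\delta|\le\Gamma.$$

For fixed $\theta$, the objective is a quadratic in $\chi$ with leading coefficient $\mu\Gamma^2(\frac9{32}-1)<0$. Moreover,

$$F|_{\chi=1}-F|_{\chi=0}=\tfrac\Gamma4(2\pi_2-\pi_1)+\tfrac\mu2\Big[(\delta_0-\tfrac\Gamma2)^2-(\delta_0+\tfrac\Gamma4)^2\Big]\ge0.$$

So the infimum of $F$ equals its infimum over $\{\chi=0\}$. On that set, (9) holds with the minus sign, and $\mu\delta\in[0.245\lambda\Gamma,\,0.51\lambda\Gamma]$. Since $W\le8.1\lambda\Gamma$ and $\pi_2\le0.05\lambda\Gamma$, we again have $\omega_1,\omega_2\in[\omega_*,1]$.

*Initial suboptimality.* Restrict to $\chi=0$ if the penalty is large. In both cases, $F-\nu f_0$ is a function of the pair $(f_1,f_2)\in[-70m,70m]^2$. Estimate (8) holds on this whole square, so the partial derivatives $\nu\omega_1$ and $\nu\omega_2$ lie in $[0,\nu]$ there. Thus

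$$F(0)-\inf F\le\nu(2400N+140m)\le\Delta$$

for small $c_0$. All of Assumptions 1 are now verified.

*Gradient bound.* The stochastic gradients have norm at most $\sigma+C\epsilon\sqrt N$, plus a term that vanishes as $Z\to\infty$. Since $\epsilon^2N\le c_0W\beta\Delta$, this is at most $\sigma+\sqrt{W\beta\Delta}$ for small $c_0$ and large $Z$.

*Error of an algorithm.* Take $d$ from Lemma 6, fix an algorithm, and draw $U$ uniformly. Consider the run in which queries are answered as if $\chi\equiv0$, using the true constants $L_k^*$. These constants depend on neither $U$ nor $Z$. The run can therefore be simulated with the oracle of Lemma 6, and $\hat\theta/\rho$ has level less than $N$ with probability at least $3/4$.

If the penalty is small, this is the true run. If it is large, choose $Z$ so that, with probability at least $3/4$, the finitely many queries and the output of this run all have $|z|\le Z/2$. On that event it coincides with the true run.

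In either case, (9) and Lemma 4 show that $\|\nabla F\|\ge\omega_*\epsilon/4$ at the output with probability at least $1/2$. Some fixed $U$ therefore gives expected squared gradient norm at least $\omega_*^2\epsilon^2/32$.

(b) Give every client both indices and the loss $\nu(f_0+f_1+f_2)(\theta/\rho)$. Then all gaps are equal and $F=L$. Smoothness, noise, initial suboptimality and the gradient bound follow as in (a), with $W=1$. Apply Lemma 6, and then Lemma 4 with $\omega_1=\omega_2=1$. ∎

**Theorem 1 (Convergence without bounded gradients, restated).** *Under Assumptions 1, KESTREL satisfies $\mathbb E\|\nabla F(\hat\theta)\|^2\le C\mathcal M$.*

*Proof.* The weights are exact functions of the current model, and $|w_k|,|w_k-1|\le W$. By independence, the estimates of $\nabla F$ and $\nabla h$ are unbiased with variance at most $v=W^2\sigma^2/(KI)$. In the direct mode, Lemmas 1 and 2 give the bound $3\mathcal R(\Delta)=3\mathcal M$.

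In the anchored mode we have $\mathcal R(H)<\mathcal R(\Delta)$, so $H<\Delta$. The range of $h$ has length at most $\lambda\Gamma^2$, and the range of $L_1-L$ has length at most $2\Gamma$. Both $L$ and $L_1$ thus have initial suboptimality at most $\Delta+\lambda\Gamma^2+2\Gamma\le3\Delta$. Lemma 2 and the bound $\|\nabla L-\nabla L_1\|^2\le4\beta\Gamma$ from Lemma 1 yield

$$\mathbb E\|\nabla L(\bar\theta)\|^2\le C(\mathcal R_0+\beta\Gamma).$$

Condition on $\bar\theta$ and let $\Phi:=h+\frac\beta2\|\cdot-\bar\theta\|^2$. This function is nonnegative and $W\beta$-smooth, and $\Phi(\bar\theta)\le H$. Since $\lfloor T/2\rfloor+1\ge T/2$, Lemma 2 gives

$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le6\mathcal R(H),\qquad\tfrac\beta2\,\mathbb E\|\hat\theta-\bar\theta\|^2\le\mathbb E\Phi(\hat\theta)\le\tfrac32H.$$

Finally, smoothness of $L$ gives

$$\|\nabla F(\hat\theta)\|\le\|\nabla\Phi(\hat\theta)\|+\|\nabla L(\bar\theta)\|+2\beta\|\hat\theta-\bar\theta\|.$$

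Squaring and taking expectations bounds the error by $C(\mathcal R_0+\beta H+\mathcal R(H))=C\mathcal M$. ∎

**Theorem 2 (Matching lower bound, restated).** *We have $\mathcal E^*\ge c\mathcal M$, even on instances whose stochastic gradients are bounded by $\sigma+\sqrt{W\beta\Delta}$.*

*Proof.* Let $\tau\in(0,1]$ be a small universal constant. If $0<\epsilon^2\le\tau S(x,v,n)$, then

$$\epsilon^2\le\tau x\qquad\text{and}\qquad n\epsilon^2\min\{1,\epsilon^2/v\}\le4\tau x, \tag{10}$$

where the minimum is $1$ if $v=0$. Indeed, either $\epsilon^2\le2\tau x/n$ or $\epsilon^4\le4\tau^2xv/n$.

For $v=W^2\sigma^2/(KI)$, the choice of $q$ in (7) gives $N_{\rm split}\le8C_0^2T\min\{1,\epsilon^2/v\}$. By (10),

$$\epsilon^2\le\tau\mathcal R(D)\quad\Longrightarrow\quad(N_{\rm split}+2)\nu\le C\tau D. \tag{11}$$

We apply Lemma 7 three times, with $\tau$ small enough to meet its conditions.

*Identical clients.* Take $\epsilon^2=\tau\mathcal R_0$, replace $W$ by $1$ in (7), and choose $J=1$ and $m=2\lceil N_{\rm shared}/2\rceil$. The first term of $\mathcal R_0$ gives $(N_{\rm split}+2)\nu\le C\tau\Delta$, as in (11). The second gives $IT\nu/q\le C\tau\Delta$, by (10) and $1/q\le C_0^2\min\{1,\epsilon^2/\sigma^2\}$. Since $N\le N_{\rm split}+8IT/q+2$, Lemma 7(b) applies, and

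$$\mathcal E^*\ge c\mathcal R_0. \tag{12}$$

This proves the theorem when $\Gamma=0$. Assume from now on that $\Gamma>0$.

*One stage.* Take $\epsilon^2=\tau\mathcal R(\min\{\Delta,H\})$, $J=1$ and $m=2\lceil N_{\rm split}/2\rceil$. By (11), $m\nu\le C\tau\min\{\Delta,H\}$. Lemma 7(a) gives

$$\mathcal E^*\ge c\mathcal R(\min\{\Delta,H\}). \tag{13}$$

This proves the theorem when $\Delta\le H$.

*Many stages.* Let $\Delta>H$. Take $\epsilon^2=\tau\min\{\mathcal R(\Delta),\beta H\}$, $m=2\lceil W/2\rceil$ and $J=\lceil N_{\rm split}/m\rceil$. Then $W\le m\le3W$, so $m\nu\le3C_0\tau H$. By (11), $N\nu\le(N_{\rm split}+m)\nu\le C\tau\Delta$. Lemma 7(a) gives

$$\mathcal E^*\ge c\min\{\mathcal R(\Delta),\beta H\}. \tag{14}$$

Since $\mathcal M\le\mathcal R_0+\mathcal R(H)+\min\{\mathcal R(\Delta),\beta H\}$, adding (12), (13) and (14) completes the proof. ∎
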